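\documentclass{amsart}
\usepackage{mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Bb}{\overline{B}}

\begin{document}

\title[Uniform continuity theorems for losses]{Uniform continuity theorems
for losses in many-server queueing systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a $c$-server queue with Poisson input and service times of finite
variance. Customers are lost either because the waiting room is finite, or
because their patience, which has an arbitrary distribution with finite mean,
runs out. We bound the relative error in the loss probability that is made
when the service time distribution is replaced by the exponential one with the
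same mean. For loads $\rho\ge1$ the bound depends on the service time
distribution only. The error tends to zero uniformly over all these systems
with $\rho\ge1$ if and only if the service time distribution converges to the
exponential one weakly and with its second moment. For $\rho<1$ the bound has
an explicit additional factor, and further two-sided inequalities hold if the
mean residual service time is bounded away from zero and infinity. In
particular, if the service time lacks memory up to $\epsilon<\frac1{10}$ in
the uniform metric, then the Erlang A abandonment probability is correct up to
a factor $\exp\{16\epsilon/(1-10\epsilon)\}$ for every number of servers, load
and abandonment rate. For finite waiting rooms and $\rho\ge1$, the uniform
convergence is extended to renewal input that approaches Poisson input in the
same sense.
\end{abstract}
\maketitle

\section{Introduction}

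\subsection{Motivation, formulation of the problem and related literature}

Many-server systems are usually dimensioned by formulas that assume
exponential service times. If customers never wait, this assumption does not
affect the loss probability (Sevastyanov \cite{Sev}). If they can wait, it
does, and for several servers no general formula is available. One would then
like to know that a nearly exponential service time gives nearly the right
answer. Since loss probabilities are small and systems are large, the error
should be a relative one, and its bound should not deteriorate with the size
of the system. This paper establishes such bounds.

There are $c\ge1$ servers, and customers are served in order of arrival. The
input is Poisson with rate $\lambda$, except in Section 4. Service times are
independent copies of a positive random variable $S$ with distribution
function $B$. We take $\E S=1$, so that the load is $\rho=\lambda/c$. We write
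$\Bb=1-B$, and similarly for other distributions, and
$\mathscr{E}(x)=1-\e^{-x}$. Two mechanisms of loss are considered.

\smallskip
\textit{Model 1} ($M/GI/c/n$). There are $n\ge0$ waiting places. A customer
who finds $K=c+n$ customers in the system is lost.

\smallskip
\textit{Model 2} ($M/GI/c+GI$). The waiting room is infinite. Customers have
independent patience times with distribution function $F$ and finite mean. A
customer is lost if service does not begin within the patience time. For
exponential $B$ and $F$ this is the Erlang A model \cite{GMR}.

\smallskip
Let $P$ be the long-run fraction of customers who are lost, and let $P_M$ be
its value for $B=\mathscr{E}$. Put
$$
Z=\frac{(c-1)!}{\lambda^{c-1}}\sum_{x=0}^{c-1}\frac{\lambda^x}{x!},\qquad
\Phi(w)=\int_0^w\big(c-\lambda\overline F(y)\big)\dd y,\qquad
J(s)=\int_0^\infty F\e^{-s\Phi}\dd w .
$$
Then, in Models 1 and 2 respectively,
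\begin{equation}\label{PM}
P_M=\frac{\rho^{n+1}}{Z+\rho+\dots+\rho^{n+1}},\qquad
P_M=\frac{\lambda J(1)}{Z+\lambda\int_0^\infty\e^{-\Phi}\dd w}.
\end{equation}
The second formula is due to Baccelli and H\'ebuterne \cite{BH}. Both are
recovered in the proof of Theorem \ref{tA}.

The classical continuity theorems (Kennedy \cite{Ken}, Whitt \cite{W74},
Zolotarev \cite{Zol}, Kalashnikov and Rachev \cite{KR}) concern a fixed
system. Our starting point is the paper of Abramov \cite{A08}. For the
$M/GI/1/n$ queue with an almost memoryless service time, it compares the
number of losses in a busy period with Galton--Watson processes, and the error
enters in each of $n$ generations. Asymptotic bounds for single-server systems
with large buffers are given in Abramov \cite{A08b}.

For several servers there are heuristic approximations (Nozaki and Ross
\cite{NR}, Whitt \cite{W05a}). There are also heavy-traffic results for
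special classes of service times, for example those of Whitt \cite{W05b} and
of Braverman and Dai \cite{BD}. For the queue without losses, Li and Goldberg
\cite{LG} and Hong \cite{Hong} bound the mean queue length uniformly in $c$.
Hong's bound for Poisson input is $b/(1-\rho)$, with $b$ as in Condition (B)
below. These are upper bounds, and they do not reduce to the Markovian value
at $B=\mathscr{E}$. We know of no earlier estimate of $P/P_M$ that tends to
one uniformly in the number of servers.

\subsection{The main conditions}
For $y\ge0$ with $\Bb(y)>0$, let $B_y(x)=\Pr\{S\le x+y\mid S>y\}$ and let
$m(y)$ be the mean of $B_y$. Put $a=\inf_y m(y)$ and $b=\sup_y m(y)$. Since
$m(0)=1$, we have $a\le1\le b$.

\medskip
$\bullet$ \textit{Condition (A).} $\E S^2<\infty$.

\medskip
$\bullet$ \textit{Condition (B).} $a>0$ and $b<\infty$.

\medskip
$\bullet$ \textit{Condition (C).} $B=pH+(1-p)\mathscr{E}$ with $0<p\le1$,
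where $H$ is a distribution function with mean one whose residual
distributions satisfy
$$
\sup_{x,y}|H_y(x)-H(x)|\le\epsilon<\tfrac1{10}.
$$

\medskip
$\bullet$ \textit{Condition (D).} The interarrival times are independent
copies of $T/\lambda$, where $T>0$ has mean one and distribution function $A$.
The quadratic Wasserstein distance $\omega(A)$ between $A$ and $\mathscr{E}$
is at most $\frac1{10}$.

\medskip
Recall that $\omega(A)^2$ is the minimum of $\E(T-T')^2$ over all couplings of
$T$ with a variable $T'$ having distribution $\mathscr{E}$. Thus
$\omega(A_j)\to0$ means that $A_j\to\mathscr{E}$ weakly and that the second
moments tend to 2.

\subsection{Discussion of the conditions and results}
Condition (C) implies (B), and (B) implies (A). Apart from the restriction
$\epsilon<\frac1{10}$, Condition (C) is the basic assumption of \cite{A08}. It
originates in the stability theory of the lack of memory property (Azlarov and
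Volodin \cite{AV}).

Under Condition (A) we define a number $\delta(B)$ and prove that, in both
models,
$$
|P/P_M-1|\le\delta(B)\qquad\text{whenever }\rho\ge1
$$
(Theorem \ref{tA}). The constant one in front of $\delta(B)$ cannot be
lowered. Moreover, $\delta(B_j)\to0$ exactly when $\omega(B_j)\to0$, and this
is also necessary for uniform convergence of $P/P_M$ (Theorem \ref{tiff}). For
$\rho<1$ the bound is multiplied by an explicit factor. In Model 1 the factor
is $\rho^{-n}$, which stays bounded in the usual many-server regime
$1-\rho=O(c^{-1/2})$, $n=O(c^{1/2})$.

Under Conditions (B) and (C) the relative error is controlled even when losses
are very rare. With $\epsilon_*=8\epsilon/(1-10\epsilon)$, Condition (C) gives
at every load
$$
|\log(P/P_M)|\le\epsilon_*\big(1+n(1-\rho)^+\big)
\quad\text{and}\quad |\log(P/P_M)|\le2\epsilon_*,
$$
the first in Model 1, and the second in Model 2 with concave $F$ (Corollary
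\ref{cC}). Condition (D) is used to extend the uniform convergence to the
$GI/GI/c/n$ queue with $\rho\ge1$.

All results concern the loss probability. We do not estimate the queue length
distribution, or the distribution of the number of losses in a busy period.

\subsection{Organization and method}
Section 2 deals with Condition (A), Section 3 with Conditions (B) and (C), and
Section 4 with Condition (D). Three lemmas are proved in Appendices A, B and C.

We study the discounted number of service starts as a function of the initial
residual service times. It decreases in each of them, and one additional
service lowers it by at most one. The monotonicity is of the kind proved by
Sonderman \cite{Son} and by Bhattacharya and Ephremides \cite{BE}. We then
average over independent residual times with the equilibrium distribution.
Nozaki and Ross \cite{NR} assumed such residual times as an approximation.
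Here they only define the initial state, and they lead to exact
one-dimensional equations. In these equations the errors made at the different
levels telescope, and so do not accumulate. The use of value functions for
error bounds goes back to van Dijk and Puterman \cite{vDP}. The comparison of
a distribution with its equilibrium distribution is familiar from Stein's
method (Pek\"oz and R\"ollin \cite{PR}).

\section{The loss probability under Condition (A)}

Let $R,R_1,R_2,\dots$ be independent random variables with density $\Bb(x)$,
$x\ge0$, and distribution function $B_e$. They are independent of $S$. Note
that $\Bb_e=m\Bb$ and $\E R=\frac12\E S^2$. Let $\mathscr{F}_B$ be the class
of continuous nondecreasing functions $\varphi$ on $[0,\infty)$ such that
$$
\varphi(0)=0,\qquad \E\varphi(r+S)-\varphi(r)\le1\quad\text{for all }r\ge0 .
$$
Define
$$
g(\varphi)=\E\varphi(R)-\E\varphi(S)=\int_0^\infty(\Bb_e-\Bb)\dd\varphi,
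\qquad
\delta(B)=\sup_{\mathscr{F}_B}g-\inf_{\mathscr{F}_B}g .
$$
Clearly $\delta(\mathscr{E})=0$.

\begin{lem}\label{ldelta}
Under Condition (A), $\E\varphi(R)\le\frac32\E S^2$ for all
$\varphi\in\mathscr{F}_B$. Furthermore,
\begin{align}
\delta(B)&\le\min\big\{b-a,\ 1+\tfrac32\E S^2\big\},\label{d1}\\
\delta(B)&\le\frac{2}{\Pr\{S\ge1\}}\sum_{k=0}^\infty\
\sup_{k\le x\le k+1}|\Bb_e(x)-\Bb(x)|.\label{d2}
\end{align}
\end{lem}

\begin{proof}
Let $\sigma$ be the number of independent service times needed for their sum
to exceed $t$. By optional stopping, $\varphi(t)\le\E\sigma$. Lorden's
inequality \cite{Lor} states that $\E\sigma\le t+\E S^2$. Hence
$\E\varphi(R)\le\frac32\E S^2$. Since $0\le\E\varphi(S)\le1$, this gives the
second bound in \eqref{d1}. The first follows from
$g(\varphi)=\int(m-1)\Bb\dd\varphi\in[a-1,b-1]$. Finally,
$\Pr\{S\ge1\}(\varphi(k+1)-\varphi(k))\le\E\varphi(k+S)-\varphi(k)\le1$, which
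gives \eqref{d2}.
\end{proof}

The main result of the paper is the following.

\begin{thm}\label{tA}
Under Condition (A), in both models and for all values of the parameters,
$$
\Big|\frac{P}{P_M}-1\Big|\le\Theta\,\delta(B),\qquad
\Theta=\begin{cases}
1,&\rho\ge1,\\
\rho^{-n},&\rho<1,\ \text{Model 1},\\
1/(\lambda J(1)),&\rho<1,\ \text{Model 2}.
\end{cases}
$$
\end{thm}

\begin{rem}
For $\rho<1$, \eqref{PM} shows that $\Theta P_M\le1/Z$. So the absolute error
is at most $\delta(B)$ times Erlang's loss probability for $c-1$ servers.
\end{rem}

For the proof we construct both models in the same way. The initial state is
$(r;y)$, where $r=(r_1,\dots,r_c)$ and $r_j\ge0$ is the time at which server
$j$ becomes free. Customer $i$ has arrival time $t_i$ and patience time
$\tau_i$.

In Model 1, $y=q\in\{0,\dots,n\}$ is the number waiting. We put
$t_1=\dots=t_q=0$, let the later $t_i$ be the Poisson points on $(0,\infty)$,
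and put $\tau_i=0$ for all $i$. In Model 2, $y=w\ge0$ and the $t_i$ are the
Poisson points on $(-w,\infty)$. None of these customers is served before time
$0$. In this model we put $n=0$ in the recursion below.

Service times $S_1,S_2,\dots$ are assigned in the order of service starts. Let
$i_k$ be the $k$th customer to be served, and $s_k$ the start of that service.
With $i_0=0$ and $f_j=0$ for $j\le0$,
\begin{equation}\label{rec}
\begin{aligned}
f_k&=\text{the $k$th smallest of }\ r_1,\dots,r_c,\ s_1+S_1,\dots,
s_{k-1}+S_{k-1},\\
i_k&=\min\{i>i_{k-1}:\ t_i+\tau_i\ge f_{k-n}\},\\
s_k&=\max\{f_k,t_{i_k}\}.
\end{aligned}
\end{equation}
Here $f_k$ is the time at which a server is available for the $k$th service.
It is nondecreasing in $k$ and tends to infinity. In Model 1 a place for the
$k$th admitted customer exists from time $f_{k-n}$ on.

Let $N(t)$ be the number of service starts in $[0,t]$. The system regenerates
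with finite mean cycle length, so $\E N(t)/t\to\lambda(1-P)$ when it starts
empty. For $\alpha>0$ put
$$
V(r;y)=\E\sum_{k\ge1}\e^{-\alpha s_k}.
$$
This function is symmetric in $r$. It is at most $q+\lambda/\alpha$ in Model 1,
and at most $\lambda w+\lambda/\alpha$ in Model 2.

\begin{lem}\label{lmon}
The function $V$ is continuous, and it is nonincreasing in each $r_j$.
Moreover,
$$
V(r;y)-\E V(r_1+S,r_2,\dots,r_c;y)\le1 .
$$
\end{lem}

The proof is in Appendix A. By this lemma the function
$$
\varphi_y(z)=\E V(0,R_2,\dots,R_c;y)-\E V(z,R_2,\dots,R_c;y),\qquad z\ge0,
$$
belongs to $\mathscr{F}_B$. Define
\begin{gather*}
D(y)=\E\varphi_y(S),\qquad G(y)=\E\varphi_y(R),\qquad g_y=G(y)-D(y),\\
h(y)=\E V(R_1,\dots,R_c;y),\qquad P_\alpha(y)=1-\alpha h(y)/\lambda .
\end{gather*}
For all $\alpha$ and $y$ we have $0\le D\le1$ and $0\le G\le\frac32\E S^2$,
and $g_y$ lies in a fixed interval of length $\delta(B)$.

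\begin{lem}\label{leq}
In Model 1,
\begin{equation}\label{e1}
\begin{aligned}
G(q+1)-G(q)&=(\rho^{-1}-1)D(q)+P_\alpha(q),\qquad 0\le q<n,\\
D(n)&=\rho\,(1-P_\alpha(n)).
\end{aligned}
\end{equation}
In Model 2, $|P_\alpha(w)|\le1+\alpha w$, the function $G$ is locally
absolutely continuous, and almost everywhere
\begin{equation}\label{e2}
G'=\Phi'D+\lambda(P_\alpha-F).
\end{equation}
In both models, as $\alpha\downarrow0$, we have $P_\alpha(y)\to P$ for every
$y$, and $D(0)\to ZP$.
\end{lem}

The proof is in Appendix B.

\begin{proof}[Proof of Theorem \ref{tA}]
In Model 1, let $\alpha\downarrow0$ along a sequence on which all $D(q)$ and
$G(q)$ converge, and keep the same notation for the limits. Then
\begin{equation}\label{lim}
\begin{gathered}
G(q+1)-G(q)=(\rho^{-1}-1)D(q)+P,\qquad 0\le q<n,\\
D(0)=ZP,\qquad D(n)=\rho(1-P).
\end{gathered}
\end{equation}
The first equation reads $D(q+1)-D(q)/\rho=P-(g_{q+1}-g_q)$. Multiplying by
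$\rho^{q+1}$ and summing, we obtain
$$
P\,(Z+\rho+\dots+\rho^{n+1})=\rho^{n+1}+\sum_{q=0}^{n-1}\rho^{q+1}(g_{q+1}-g_q).
$$
For $B=\mathscr{E}$ this is \eqref{PM}. In general it gives
$$
\frac{P}{P_M}-1=\sum_{q=0}^{n-1}\rho^{q-n}(g_{q+1}-g_q).
$$
For $n=0$ the sum is empty. For $n\ge1$ it is a linear combination of
$g_0,\dots,g_n$ whose coefficients add up to zero. Since $\rho^{q-n}$ is
monotone in $q$, the positive coefficients add up to
$\max_{0\le q<n}\rho^{q-n}\le\Theta$. This proves the theorem for Model 1.

In Model 2 the function $\Phi$ is convex, $\Phi(0)=0$, and $\Phi'(w)\to c$ as
$w\to\infty$. By \eqref{e2},
$$
(G\e^{-\Phi})'=\big(\lambda(P_\alpha-F)-\Phi'g_w\big)\e^{-\Phi}.
$$
Since $G$ is bounded, integration gives
$$
D(0)+\lambda\int_0^\infty P_\alpha\e^{-\Phi}\dd w-\lambda J(1)
=\int_0^\infty g_w\Phi'\e^{-\Phi}\dd w-g_0 .
$$
Let $w_*$ be a minimum point of $\Phi$. The right-hand side is the integral of
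$g_w$ against a signed measure of total mass zero, whose positive part has
mass $\e^{-\Phi(w_*)}$. Letting $\alpha\downarrow0$, we obtain by dominated
convergence
$$
\Big|P\Big(Z+\lambda\int_0^\infty\e^{-\Phi}\dd w\Big)-\lambda J(1)\Big|
\le\delta(B)\,\e^{-\Phi(w_*)} .
$$
For $B=\mathscr{E}$ this is \eqref{PM}. In general it says that
$|P/P_M-1|\le\delta(B)\e^{-\Phi(w_*)}/(\lambda J(1))$. If $\rho<1$, then
$w_*=0$. If $\rho\ge1$, then $\lambda F=\Phi'+\lambda-c\ge\Phi'$, and so
$$
\lambda J(1)\ge\int_{w_*}^\infty\Phi'\e^{-\Phi}\dd w=\e^{-\Phi(w_*)} .
$$
The theorem follows in both cases.
\end{proof}

We now identify the convergence that is needed for uniform continuity.

\begin{thm}\label{tiff}
Let $B_1,B_2,\dots$ have mean one and satisfy Condition (A), and let $P^{(j)}$
be the loss probability for $B_j$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $B_j\to\mathscr{E}$ weakly, and the second moments tend to $2$.
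\item[(ii)] $\delta(B_j)\to0$.
\item[(iii)] For each $M\ge1$, $P^{(j)}/P_M\to1$ uniformly over all systems of
Models 1 and 2 with $\Theta\le M$. These include all systems with $\rho\ge1$.
\item[(iv)] $P^{(j)}/P_M\to1$ uniformly over the $M/GI/1/n$ systems with
$n\ge1$ and $\lambda\ge1$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (i). Then $\Bb_j\to\e^{-x}$ uniformly, and by Scheff\'e's lemma in
$L^1$. Hence $\Bb_{j,e}\to\e^{-x}$ uniformly. As the second moments converge,
this convergence also holds in $L^1$. Each term of the series in \eqref{d2}
therefore tends to zero. The terms with $k>l$ add up to at most
$\int_l^\infty(\Bb_{j,e}+\Bb_j)\dd x$, which tends to $2\e^{-l}$. The factor
before the series tends to $2\e$, and (ii) follows. Theorem \ref{tA} shows
that (ii) implies (iii), and (iii) contains (iv).

To deduce (i) from (iv) we use known facts on the mean number $\nu_n$ of
customers served in a busy period of the $M/GI/1/n$ queue (Tak\'acs
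\cite{Tak}, Abramov \cite{A97}). With $\widehat B(s)=\E\e^{-sS}$,
\begin{equation}\label{one}
1-P=\frac{\nu_n}{1+\lambda\nu_n},\qquad
\sum_{n\ge0}\nu_nz^n=\frac{\widehat B(\lambda-\lambda z)}
{\widehat B(\lambda-\lambda z)-z}
\end{equation}
for small $|z|$, and $\nu_n/n\to2/\E S^2$ if $\lambda=1$.

For $n=1$ this gives $1-P=1/(\lambda+\widehat B(\lambda))$. So (iv) implies
that $\widehat B_j(\lambda)\to1/(1+\lambda)$ for all $\lambda\ge1$. The $B_j$
are tight, and hence they converge weakly to $\mathscr{E}$. For $\lambda=1$ we
have $P=1/(1+\nu_n)$, and therefore
\begin{equation}\label{crit}
\lim_{n\to\infty}P/P_M=\tfrac12\E S^2 .
\end{equation}
Thus (iv) also forces the second moments to tend to 2.
\end{proof}

\begin{rem}\label{rsharp}
Let $B$ be the mixture with mean one of two exponential distributions with
means $b>1$ and $\eta<1$. Then $m(y)$ increases from $1$ to $b$, so
$\delta(B)\le b-1$. On the other hand, $\frac12\E S^2\to b$ as
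$\eta\downarrow0$. By \eqref{crit}, the value $\Theta=1$ in Theorem \ref{tA}
cannot be lowered.
\end{rem}

\section{The loss probability under Conditions (B) and (C)}

For $\rho<1$ the factor $\Theta$ may be very large. Under Condition (B) we can
use more than the bound on the range of $g_y$. Since $a\Bb\le\Bb_e\le b\Bb$,
the variable $R$ has an exponential moment, so Condition (A) holds, and
\begin{equation}\label{ab}
aD(y)\le G(y)\le bD(y).
\end{equation}

\begin{thm}\label{tB}
Assume Condition (B) and $\rho<1$. In Model 1,
\begin{equation}\label{B1}
\frac ab\Big(\rho+\frac{1-\rho}{a}\Big)^{-n}\le\frac P{P_M}\le
\frac ba\Big(\rho+\frac{1-\rho}{b}\Big)^{-n}.
\end{equation}
In Model 2,
\begin{equation}\label{B2}
\frac ab\,P_M^{1/a}\le P\le\frac ba\,P_M^{1/b}.
\end{equation}
If in Model 2 the function $F$ is concave on $[0,\infty)$, then also
\begin{equation}\label{B3}
\frac{a^2}{b}\le\frac P{P_M}\le\frac{b^2}{a}.
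\end{equation}
\end{thm}

\begin{proof}
In Model 1 put $z_s=1+(\rho^{-1}-1)/s$, so that $z_b\le\rho^{-1}\le z_a$. By
\eqref{lim} and \eqref{ab},
$$
z_bG(q)+P\le G(q+1)\le z_aG(q)+P,\qquad aZP\le G(0)\le bZP .
$$
By \eqref{PM}, the number $\Lambda=Z\rho^{-n}+\sum_{i=0}^{n-1}\rho^{-i}$
equals $\rho(1-P_M)/P_M$. Iteration gives
\begin{align*}
b\rho(1-P)&\ge G(n)\ge P\Big(aZz_b^n+\sum_{i=0}^{n-1}z_b^i\Big)
\ge aP(\rho z_b)^n\Lambda,\\
a\rho(1-P)&\le G(n)\le P\Big(bZz_a^n+\sum_{i=0}^{n-1}z_a^i\Big)
\le bP(\rho z_a)^n\Lambda .
\end{align*}
So the ratio of $P/(1-P)$ to $P_M/(1-P_M)$ lies between the bounds in
\eqref{B1}. These bounds enclose $1$, and $P/P_M$ lies between that ratio and
$1$. This proves \eqref{B1}.

In Model 2 we now have $\Phi'>0$. By \eqref{e2} and \eqref{ab},
$$
(G\e^{-\Phi/b})'\ge\lambda(P_\alpha-F)\e^{-\Phi/b},\qquad
(G\e^{-\Phi/a})'\le\lambda(P_\alpha-F)\e^{-\Phi/a}.
$$
Integrate, apply \eqref{ab} at $w=0$, and let $\alpha\downarrow0$. This gives
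\begin{align*}
P\Big(aZ+\lambda\int_0^\infty\e^{-\Phi/b}\dd w\Big)&\le\lambda J(1/b),\\
P\Big(bZ+\lambda\int_0^\infty\e^{-\Phi/a}\dd w\Big)&\ge\lambda J(1/a).
\end{align*}
Since $\Phi\ge0$ and $a\le1\le b$, comparison with \eqref{PM} yields
\begin{equation}\label{BJ}
\frac{J(1/a)}{bJ(1)}\le\frac P{P_M}\le\frac{J(1/b)}{aJ(1)}.
\end{equation}

Let $\psi(y)$ be the value of $cF/(c-\lambda+\lambda F)$ at $w=\Phi^{-1}(y)$.
This is the distribution function of a random variable $Y\ge0$. The
substitution $y=s\Phi(w)$ gives
\begin{equation}\label{Y}
csJ(s)=\int_0^\infty\psi(y/s)\e^{-y}\dd y=\E\e^{-sY}.
\end{equation}
Put $\gamma=cJ(1)$. As $\int_0^\infty\e^{-\Phi}\dd w\ge1/c$, we have
$\gamma\ge P_M$. By Jensen's inequality,
$$
\frac{J(1/b)}{J(1)}\le b\gamma^{1/b-1}\le bP_M^{1/b-1},\qquad
\frac{J(1/a)}{J(1)}\ge a\gamma^{1/a-1}\ge aP_M^{1/a-1},
$$
and \eqref{B2} follows from \eqref{BJ}.

If $F$ is concave, then $\psi$ is a composition of nondecreasing concave
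functions. Hence $\psi(by)\le b\psi(y)$ and $\psi(ay)\ge a\psi(y)$. By
\eqref{Y}, $J(1/b)\le b^2J(1)$ and $J(1/a)\ge a^2J(1)$, which proves
\eqref{B3}.
\end{proof}

The next lemma, proved in Appendix C, connects Conditions (B) and (C).

\begin{lem}\label{lC}
Under Condition (C), $b-a\le8\epsilon/(1-2\epsilon)$.
\end{lem}

\begin{cor}\label{cC}
Assume Condition (C), and let $\epsilon_*=8\epsilon/(1-10\epsilon)$. For all
$c\ge1$ and $\lambda>0$,
$$
\Big|\log\frac P{P_M}\Big|\le
\begin{cases}
\epsilon_*\big(1+n(1-\rho)^+\big)&\text{in Model 1},\\
\epsilon_*\big(1+\log(1/P_M)\big)&\text{in Model 2},\\
2\epsilon_*&\text{in Model 2 with concave }F .
\end{cases}
$$
The last case includes exponential patience with any rate.
\end{cor}

\begin{proof}
Let $\eta=8\epsilon/(1-2\epsilon)<1$, so that $\epsilon_*=\eta/(1-\eta)$. By
Lemma \ref{lC}, $a\ge1-\eta$ and $b\le1+\eta$, so Condition (B) holds. If
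$\rho\ge1$, Theorem \ref{tA} and \eqref{d1} give $|P/P_M-1|\le\eta$, and hence
$|\log(P/P_M)|\le\epsilon_*$.

Let $\rho<1$. Each of $\log(b/a)$, $\log b$, $1/a-1$ and $1-1/b$ is at most
$\epsilon_*$. Moreover,
$$
\rho+\frac{1-\rho}b\ge b^{-(1-\rho)},\qquad
\rho+\frac{1-\rho}a\le\e^{(1-\rho)(1/a-1)} .
$$
The three bounds now follow from \eqref{B1}, \eqref{B2} and \eqref{B3}.
\end{proof}

\begin{rem}
The dependence on $n$ cannot be removed. Take $c=1$, $\lambda<1$ and $B$ as in
Remark \ref{rsharp}. The generating function in \eqref{one} is then rational,
and $P$ decays as $z^{-n}$, where $z$ is the least root of
$\widehat B(\lambda-\lambda z)=z$ greater than one. As $\eta\downarrow0$ this
root tends to $z_b$. Since $P_M$ decays as $\rho^n$, the base of the power in
the upper bound \eqref{B1} is the best possible.
\end{rem}

\section{The loss probability under Condition (D)}

In this section we consider Model 1 with renewal input. The system starts
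empty and follows \eqref{rec}, and $P$ denotes any limit point of
$1-\E N(t)/(\lambda t)$ as $t\to\infty$. As before, $P_M$ refers to the
$M/M/c/n$ queue. The idea is that a small change of the input can be absorbed
by a few additional places.

\begin{lem}\label{lcomp}
Let the arrival times be deterministic.

{\rm(i)} Deleting arrivals does not increase $N(t)$ on any sample path.
Deleting one arrival lowers $\E N(t)$ by at most one.

{\rm(ii)} Let a second system have arrival times $t_i'$, $c'\le c$ servers and
capacity $K'\le K-\Delta$, where $\Delta\ge1$ is an integer. If
$t_i\le t_i'\le t_{i+\Delta}$ for all $i$, then $N'(t)\le N(t)$.
\end{lem}

\begin{proof}
The first statement of (i) follows from \eqref{rec} by induction. If the
deleted customer was lost, nothing changes. If it was the $k$th to be served,
remove $S_k$ from the sequence of service times. The argument for the last
assertion of Lemma \ref{lmon} in Appendix A then applies, with $s_k+S_k$
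removed from the list in place of $r_1$. It gives $s_j'=s_j$ for $j<k$ and
$s_j'\le s_{j+1}$ for $j\ge k$.

For (ii), let $d_j$ be the $j$th departure time, with $d_j=0$ for $j\le0$, so
that $f_k=d_{k-c}$. Suppose that $i_l\le i_l'$ and $s_l\le s_l'$ for $l<k$.
Then $d_j\le d_j'$ for $j\le k-c$. For $k>K$ we have
$$
t_{i_k'}\ge t'_{i_k'-\Delta}\ge t'_{i'_{k-\Delta}}\ge d'_{k-\Delta-K'}
\ge d_{k-K},
$$
and for $k\le K$ the inequality $t_{i'_k}\ge d_{k-K}$ is trivial. Hence
$i_k\le i_k'$, and
$s_k=\max\{d_{k-c},t_{i_k}\}\le\max\{d'_{k-c'},t'_{i_k'}\}=s_k'$.
\end{proof}

Let $P_k$ be the loss probability for Poisson input of rate $\lambda$, service
time distribution $B$, capacity $k$ and $c_k=\min\{c,k\}$ servers. Let $p_k$
be its value for $B=\mathscr{E}$, and put $p_0=1$.

\begin{lem}\label{lcoup}
Assume Condition (D) and put $\omega=\omega(A)$. For integers $\Delta$ with
$12\le\Delta<K/2$,
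$$
P_{K+2\Delta}-\zeta\le P\le P_{K-2\Delta}+\zeta,\qquad
\zeta=11\omega^2/\Delta+\e^{-\Delta/6}.
$$
\end{lem}

\begin{proof}
Measure time in units of $1/\lambda$ and put $\beta=\Delta/4\ge3$. We generate
the renewal process and a Poisson process together. Let $X$ be the difference
between their latest points, initially zero. If $|X|\le\beta$, advance both by
a fresh optimally coupled pair $(T,T')$, and call the two new points a pair.
Otherwise advance only the process that is behind, by a fresh increment. Each
decision precedes the draw, so both processes have the required laws.

A paired step raises $X^2$ by $\omega^2$ in conditional mean. Both increments
have second moments below $3$, so a single step lowers $X^2$ in conditional
mean by at least $2\beta-3\ge\beta$. Let $\sigma$ be the number of steps until
both processes have passed $t$. Each step advances the one behind, so
$\E\sigma\le2t+o(t)$. By optional stopping, the mean number of single steps
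among them is at most $\omega^2\E\sigma/\beta$.

Delete all unpaired points and all pairs with $|T-T'|>\beta$. Delete also each
pair whose Poisson point has $\Delta$ or more predecessors within distance
$2\beta$. A Poisson variable with mean $\Delta/2$ is at least $\Delta$ with
probability at most $(\e/4)^{\Delta/2}\le\e^{-\Delta/6}$. Hence the mean
number of points deleted from either process in $[0,t]$ is at most
$$
\big(2\omega^2/\beta+2\omega^2/\beta^2+\e^{-\Delta/6}\big)t+o(t)
\le\zeta t+o(t).
$$

The remaining renewal points $x_i$ and Poisson points $y_i$ satisfy
$|x_i-y_i|\le2\beta$ and $y_{i+\Delta}-y_i>2\beta$. Therefore
$$
x_i\le y_{i+\Delta}\le x_{i+2\Delta},\qquad
y_i\le x_{i+\Delta}\le y_{i+2\Delta}.
$$
Condition on both processes. Apply Lemma \ref{lcomp}(ii), with $2\Delta$ in
place of $\Delta$, to each of these two chains of inequalities. Then restore
the omitted points by Lemma \ref{lcomp}(i). The first chain gives the upper
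bound for $P$, and the second gives the lower bound.
\end{proof}

\begin{thm}\label{tD}
There is an absolute constant $C$ such that, under Conditions (A) and (D),
every $GI/GI/c/n$ queue with $\rho\ge1$ satisfies
$$
\Big|\frac P{P_M}-1\Big|\le
C\Big(\delta(B)+\omega(A)+\frac{\log(K+1)}{\sqrt K}\Big),\qquad K=c+n .
$$
\end{thm}

\begin{proof}
We have $1/p_k=1+c_k/(\lambda p_{k-1})$. Hence
$p_k/p_{k-1}=\lambda(1-p_k)/c_k$, which is the mean fraction of busy servers.
As $\lambda\ge c_k$,
\begin{equation}\label{p1}
0\le1/p_k-1/p_{k-1}\le1,\qquad 1/p_K\le K+1 .
\end{equation}
The mean fraction of busy servers increases with $\lambda$. At $\lambda=c_k$
it equals $1-1/(Z+k-c_k+1)$ by \eqref{PM}, where now
$Z=\sum_{j=0}^{c_k-1}\prod_{i=1}^j(1-i/c_k)$. The terms with
$j\le\sqrt{c_k}-1$ are at least $\frac12$, so $Z+k-c_k+1\ge\frac12\sqrt k$.
Thus
\begin{equation}\label{p2}
0\le1-p_k/p_{k-1}\le2/\sqrt k .
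\end{equation}

Since $P/P_M\le K+1$, we may assume that $K$ exceeds an absolute constant.
Take $\Delta=\Delta_1+\Delta_2$, where $\Delta_1=\lfloor\omega/p_K\rfloor$ and
$\Delta_2=\lceil9\log(K+1)\rceil$. Then $12\le\Delta\le K/4$, and
$\zeta\le p_K(11\omega+K^{-1/2})$. Apply \eqref{p1} to the first $2\Delta_1$
steps away from $K$, and \eqref{p2} to the next $2\Delta_2$ steps. This gives
$$
p_{K\pm2\Delta}/p_K=1+O\big(\omega+K^{-1/2}\log(K+1)\big)
$$
with an absolute implied constant. Both systems with capacities $K\pm2\Delta$
have load at least one. So $|P_{K\pm2\Delta}/p_{K\pm2\Delta}-1|\le\delta(B)$
by Theorem \ref{tA}, and Lemma \ref{lcoup} completes the proof.
\end{proof}

\begin{cor}
Let $A_j$ and $B_j$ have mean one, and let $\omega(A_j)\to0$ and
$\omega(B_j)\to0$. Then the loss probability $P^{(j)}$ of the corresponding
$GI/GI/c/n$ queue satisfies $P^{(j)}/P_M\to1$ uniformly in $c\ge1$, $n\ge0$
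and $\lambda\ge c$.
\end{cor}

\begin{proof}
Suppose that the error stays away from zero along a sequence
$(c_j,n_j,\lambda_j)$. By Theorems \ref{tiff} and \ref{tD}, $c_j+n_j$ is
bounded. Passing to a subsequence, we may fix $c$ and $n$ and assume that
$\lambda_j\to\lambda\in[c,\infty]$. The value $\lambda=\infty$ is excluded,
because both loss probabilities are at least $1-1/\rho$.

Let $\ell_j(k)$ be the mean number lost among the first $k$ arrivals, and let
$\ell(k)$ be this number in the Markovian system with rate $\lambda$. That
system almost surely has no ties, so $\ell_j(k)\to\ell(k)$. Cut the input into
blocks of $k$ customers. Customers left from earlier blocks can only delay the
admissions and service starts of a block, by induction in \eqref{rec}. Hence
$P^{(j)}\ge\ell_j(k)/k$.

For an upper bound, delete after every $k$ retained arrivals all further
arrivals until the system is empty. By Lemma \ref{lcomp}(i) this does not
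increase $N(t)$. The resulting cycles are independent and identically
distributed. The time needed to empty the system is at most $K$ times the
largest of $k$ service times, so its mean is at most $K(k\E S^2)^{1/2}$. By
Lorden's inequality the mean number deleted per cycle is $O(\sqrt k)$,
uniformly in large $j$. Hence $P^{(j)}\le\ell_j(k)/k+O(k^{-1/2})$.

Let $j\to\infty$ and then $k\to\infty$. We find that $P^{(j)}$ converges to
the Markovian loss probability at rate $\lambda$, a contradiction.
\end{proof}

\section*{Appendix A: The proof of Lemma \ref{lmon}}

Order statistics are nondecreasing in their arguments. By induction in
\eqref{rec}, each of $f_k$, $i_k$ and $s_k$ is therefore nondecreasing in $r$.
So $V$ is nonincreasing.

Fix $r$. Each $f_{k-n}$ is zero, or it is a sum of service times added to some
$r_l$ or to some $t_l$ with $l\le i_{k-1}$. For a Poisson point $t_i$ and
$l<i$, both $t_i$ and $t_i-t_l$ have densities. So almost surely no comparison
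in the definition of $i_k$ that involves a Poisson point is an equality. The
initial customers of Model 1 are admitted whatever $r$ is. Thus each $s_k$ is
almost surely continuous at $r$, and $V$ is continuous in $r$ by dominated
convergence. In Model 2, replacing $w$ by $w+t$ has an effect only if the
added interval contains a point. This changes $V$ by $O(t)$, uniformly in $r$
and locally uniformly in $w$.

To prove the last assertion, let $k$ be the first index with $f_k\ge r_1$.
Then $f_k=r_1$, and so $s_k\ge r_1$. Consider a second system, marked by
primes, with the same input, with $r'=(r_1+S_k,r_2,\dots,r_c)$, and with the
service times $S_1,\dots,S_{k-1},S_{k+1},\dots$. The event $\{k=j\}$ is
determined by the input and $S_1,\dots,S_{j-1}$. Hence $S_k$ and the members
of the new sequence are independent, have distribution $B$, and are
independent of the input.

For $j<k$ we have $f_j<r_1$, so $f_j'=f_j$, $i_j'=i_j$ and $s_j'=s_j$. We
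claim that for $j\ge k$,
$$
f_j'\le f_{j+1},\qquad i_j'\le i_{j+1},\qquad s_j'\le s_{j+1}.
$$
Assume this for smaller indices. Remove $r_1$ from the list that defines
$f_{j+1}$. What is left dominates, term by term, the list that defines $f_j'$.
Indeed, $s_k+S_k\ge r_1'$, and $s_{l+1}+S_{l+1}\ge s_l'+S_{l+1}$ for
$k\le l<j$, while the other terms agree. The $j$th smallest element of the
shortened list is at most $f_{j+1}$, so $f_j'\le f_{j+1}$. Now
$f'_{j-n}\le f_{j+1-n}$ and $i'_{j-1}\le i_j$. These give $i_j'\le i_{j+1}$,
and then $s_j'\le s_{j+1}$.

Consequently $\sum_j\e^{-\alpha s_j'}\ge\sum_j\e^{-\alpha s_j}-1$, and it
remains to take expectations. \qed

\section*{Appendix B: The proof of Lemma \ref{leq}}

For a bounded measurable function $\chi$ on the real line,
$\E\chi(R+t)=\E\int_t^{S+t}\chi(z)\dd z$. Therefore
$$
\E\chi(R+t)-\E\chi(R)=\int_0^t\big(\E\chi(S+z)-\chi(z)\big)\dd z .
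$$
Now let $\chi$ be a bounded, continuous and symmetric function of $x$
variables. Shifting them one at a time, we obtain
$$
\begin{aligned}
&\frac{\mathrm d}{\mathrm dt}\,\E\chi(R_1+t,\dots,R_x+t)\Big|_{t=0}\\
&\qquad=x\big(\E\chi(S,R_2,\dots,R_x)-\E\chi(0,R_2,\dots,R_x)\big).
\end{aligned}\leqno(B.1)
$$
We apply this to $V$, with negative arguments replaced by zero. Put
$$
u(y)=\E V(S,R_2,\dots,R_c;y),\qquad v(y)=\E V(0,R_2,\dots,R_c;y),
$$
so that $D=v-u$ and $G=v-h$. Put also
$$
h_x=\E V(R_1,\dots,R_x,0,\dots,0;0),\qquad
u_x=\E V(S,R_2,\dots,R_x,0,\dots,0;0),
$$
and $D_x=h_{x-1}-u_x$ for $1\le x\le c$, with $D_0=0$. Then $h_c=h(0)$ and
$D_c=D(0)$.

\smallskip
\textit{States with a free server.} Let $x<c$, and let $t>0$ be small. Replace
each $R_i$ by $\max\{R_i,t\}$. This changes $h_x$ by $o(t)$, because
$\Pr\{R_i<t\}\le t$ and $V$ is bounded and continuous. Now condition on the
number of arrivals in $(0,t]$. If there is none, the value is
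$\e^{-\alpha t}\E V(R_1-t,\dots,R_x-t,0,\dots,0;0)$. If there is one, the
value tends to $1+u_{x+1}$ as $t\downarrow0$. Two or more arrivals contribute
$O(t^2)$. By (B.1),
$$
\alpha h_x=xD_x+\lambda(1+u_{x+1}-h_x)=xD_x+\lambda(1-D_{x+1}).
$$
Multiply by $\lambda^x/x!$ and sum over $x<c$. The sum telescopes, and gives
$$
D(0)=\frac{(c-1)!}{\lambda^{c-1}}\sum_{x=0}^{c-1}\frac{\lambda^x}{x!}
\Big(1-\frac{\alpha h_x}\lambda\Big).\leqno(B.2)
$$

\smallskip
\textit{Model 1.} The same argument with all servers busy gives
$$
\alpha h(q)=cD(q)+\lambda\big(h(q+1)-h(q)\big)\quad(q<n),\qquad
\alpha h(n)=cD(n).
$$
A free server takes a waiting customer at once, so $v(q+1)=1+u(q)$. Hence
$$
h(q+1)-h(q)=1-D(q)-G(q+1)+G(q),\leqno(B.3)
$$
and \eqref{e1} follows.

\smallskip
\textit{Model 2.} A shift of time in \eqref{rec} shows that for $t\ge0$,
$$
V(r_1+t,\dots,r_c+t;w)=\e^{-\alpha t}V(r;w+t).
$$
By (B.1), the continuous function $h$ has the continuous right derivative
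$\alpha h-cD$. So $h'=\alpha h-cD$.

The ages at time zero of the customers whose patience has not expired form a
Poisson process on $(0,w)$ with intensity $\lambda\overline F$. If $r_1=0$,
the oldest of them enters service at once. Given that its age is $z$, the
arrivals after time $-z$ are again Poisson with independent patience times.
With $L(w)=\lambda\int_0^w\overline F(z)\dd z$ we therefore have
$$
v(w)=\e^{-L(w)}v(0)+\int_0^w\lambda\overline F(z)\e^{L(z)-L(w)}
\big(1+u(z)\big)\dd z .
$$
Thus $v'=\lambda\overline F(1-D)$ almost everywhere. Subtracting $h'$ gives
\eqref{e2}. The bound on $P_\alpha(w)$ follows from
$0\le h(w)\le\lambda w+\lambda/\alpha$.

\smallskip
\textit{The limit $\alpha\downarrow0$.} Since $\E N(t)/t\to\lambda(1-P)$ for
the empty initial state, $\alpha h_0\to\lambda(1-P)$. By Lemmas \ref{ldelta}
and \ref{lmon}, $0\le h_{x-1}-h_x\le\frac32\E S^2$. For fixed $y$, the
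difference $h(y)-h(0)$ is also bounded uniformly in $\alpha$. In Model 1 this
follows from (B.3), and in Model 2 from $h=v-G$ and $0\le v'\le\lambda$. Hence
all $\alpha h_x$ and $\alpha h(y)$ tend to $\lambda(1-P)$. So
$P_\alpha(y)\to P$, and (B.2) gives $D(0)\to ZP$. \qed

\section*{Appendix C: The proof of Lemma \ref{lC}}

As observed in \cite{A08}, $B_y$ is a mixture of $H_y$ and $\mathscr{E}$. Its
mean lies between the mean of $H_y$ and $1$. It is therefore enough to treat
the case $B=H$.

Choose $t$ with $\Bb(t)+\epsilon<1$. Then $\Bb_y(kt)\le(\Bb(t)+\epsilon)^k$
for all $k$ and $y$, so $b<\infty$. Split a random variable with distribution
$B_y$ at an independent copy $S'$ of $S$. This gives
$$
m(y)=\int_0^\infty\Bb_y(x)\Bb(x)\dd x+\E\big[\Bb_y(S')\,m(y+S')\big].
$$
Put $I=\int_0^\infty\Bb(x)^2\dd x$ and $\pi=\E\Bb(S')\le\frac12$. The first
term differs from $I$ by at most $\epsilon$, and $\E\Bb_y(S')$ differs from
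$\pi$ by at most $\epsilon$. Consequently
$$
b\le I+\epsilon+(\pi+\epsilon)b,\qquad a\ge I-\epsilon+(\pi-\epsilon)a .
$$
Subtracting, and using $a\le1$, we obtain
$$
\tfrac12(b-a)\le\epsilon(2+a+b)\le\epsilon\big(4+(b-a)\big),
$$
which is the required inequality. \qed

\end{document}
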